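# Competitive Division of Chores Is CLS-Complete at Rank Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Competitive equilibrium (CE) is a standard way to divide goods and chores fairly and efficiently. Under linear utilities, Garg and McGlaughlin compute it in polynomial time when there are constantly many agents or constantly many items. Either assumption bounds the rank of the utility matrix, and we ask whether bounded rank alone is enough.

We prove that computing an exact CE with arbitrary (unequal) budgets is CLS-complete when all items are chores and the disutility matrix has rank at most three. This holds even if every chore is described by three positive attributes and every agent's disutility is a positively weighted sum of them. Kroer, Mehta and Nan recently gave a polynomial-time algorithm for chores of rank two, so our result determines the complexity of chores markets at every fixed rank. The proof shows that a planar network of convex piecewise-linear costs can encode an arbitrary smooth optimization problem in two variables, and that three attributes suffice to realize such a network as a market.

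**KEYWORDS** Fair division; Competitive equilibrium; Mixed manna; Low rank; CLS

## 1 INTRODUCTION

People who share an inheritance, a business or a household must divide burdens as well as benefits. A common solution is to run a market with virtual money. Each agent receives a budget that reflects her entitlement or obligation, and prices are set so that the agents' favorite bundles exactly exhaust the items. Bogomolnaia et al. [3] showed that such a competitive equilibrium remains a fair and efficient solution for a *mixed manna* of goods and chores. They also found that in *negative* instances, where the chores outweigh the goods, there can be many isolated equilibria.

Garg and McGlaughlin [13] compute all equilibria of a negative instance with $n$ agents and $m$ items by a cell decomposition of $\mathbb R^n$ or $\mathbb R^m$. Their algorithm is polynomial when one of these dimensions is constant. Without such a restriction, finding one equilibrium is now known to be CLS-complete [15, 16].

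There is a third natural dimension. A large organization has many workers and many tasks, but a task may be summarized by a few attributes, such as its duration, effort and risk. If workers differ only in how they weigh $r$ attributes, then the disutility matrix has rank at most $r$. Since the rank never exceeds $\min(n,m)$, a polynomial-time algorithm for constant rank would explain why both cases of [13] are tractable, and would also cover such large markets. Kroer, Mehta and Nan [15] give such an algorithm for chores of rank two. To our knowledge, neither an algorithm nor a hardness result was known for any larger fixed rank.

### 1.1 Our Contribution

We show that computing an exact CE of linear chores with arbitrary positive budgets is CLS-complete at rank three (Theorem 3.1). Thus three agents are easy, three chores are easy, and two attributes are easy, while three attributes are as hard as the general problem. An instance with only chores is a negative instance, so the hardness also holds for mixed manna.

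Our market has rank three because its chores are the nodes of a *planar* graph, and each agent is interested in one node or in the two ends of an edge. The difficulty is to perform a hard computation under this restriction. The reductions in [15, 16] start from quadratic programs in many variables. We use only two variables, the price differences among three large chores, and compute inside their digits. There are four steps.

1. A planar network with two terminals can evaluate a Boolean circuit by repeatedly folding the real line (Sections 3.1 and 3.2).
2. A spline in two variables whose coefficients are given by a circuit is, up to explicit correction terms, a short sum of terms $g(h(x)+k(y))$. The functions $g'$, $h$ and $k$ are all produced by such networks (Section 3.3).
3. This sum arises as the first-order response of a planar network with three terminals (Section 3.4).
4. Schnyder's three orders of a planar graph supply the three attributes (Sections 3.5 and 3.6).

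### 1.2 Related Work

Cell decompositions for markets go back to Devanur and Kannan [9]. Brânzei and Sandomirskiy [5] treat chores with constantly many agents or items, and Garg et al. [12] extend the tractable cases of [13] to separable piecewise-linear concave utilities. Chaudhury et al. [6] give a pivoting algorithm for mixed manna. Approximate equilibria of linear chores can be found in time polynomial in the input size and the inverse error [4, 7], so our hardness necessarily concerns high precision. Rank has a similar history in bimatrix games, where Mehta [17] proved PPAD-hardness for constant rank.

The class CLS was introduced in [8], and we reduce from a problem of Fearnley et al. [11]. We also borrow several ideas.

- Networks with convex costs and their duality are classical [18].
- Repeated folding underlies Zadeh's bad instances for minimum-cost flow [22] and the polyhedral approximations of Ben-Tal and Nemirovski [2]. Disser and Skutella [10] used Zadeh-type networks to encode hard problems.
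- Our expansion of the parabola is a form of the one used by Yarotsky [21].
- The shifted staircases of Section 3.3 are inspired by Kolmogorov's superposition theorem [14].
- Exponentiating coordinates to turn orders into convex position appears in [1].

## 2 PRELIMINARIES

There are $n$ agents and $m$ divisible chores, one unit of each. Agent $i$ has disutility $d_{ij}>0$ for chore $j$ and must earn her budget $B_i>0$. In the notation of [13], her utilities are $-d_{ij}$ and her budget is $-B_i$. We also reverse the sign of prices, so that they are payments.

**Definition 2.1.** An allocation $(x_{ij})\ge0$ and prices $p>0$ form a *competitive equilibrium* if

- every chore is done: $\sum_i x_{ij}=1$;
- every agent earns her budget: $\sum_j p_jx_{ij}=B_i$;
- $x_{ij}>0$ only if $j$ maximizes $p_j/d_{ij}$ for agent $i$.

All input numbers are rational and written in binary. We write $t^+=\max(t,0)$.

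Section 3 chooses several parameters one after another. When a parameter is being chosen, $O(\cdot)$ hides a factor that depends only on the input and on earlier choices. Every such factor has a computable upper bound of polynomial bit length, so "sufficiently small" and "sufficiently large" values also have polynomial bit length.

### 2.1 Results of Fearnley et al. [11]

**Definition 2.2.** Let $F$ be continuously differentiable on a square. A point is *$\varepsilon$-stationary* if, in each coordinate, the partial derivative of $F$ is at least $-\varepsilon$ unless the coordinate is at its upper bound, and at most $\varepsilon$ unless the coordinate is at its lower bound.

**Theorem 2.3 ([11]).** *The following problem is CLS-hard. We are given $\varepsilon,L>0$ and an arithmetic circuit, which can be evaluated in polynomial time, for a function $G:[0,1]^2\to\mathbb R$. It is promised that $G$ is differentiable and that $G$ and $\nabla G$ are $L$-Lipschitz. Find an $\varepsilon$-stationary point of $G$.*

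We need a spline version. Define the hat function and the quadratic B-spline by
$$\Delta(t)=(1-|t|)^+,\qquad \beta(t)=\int_{t-1/2}^{t+1/2}\Delta(s)\,ds .$$
The integer translates of each sum to one, and $\beta$ vanishes outside $(-3/2,3/2)$. Given an integer $K\ge4$ in binary and a Boolean circuit computing nonnegative integers $A(i,j)$ for $0\le i,j\le K$, let
$$H(x,y)=\sum_{i,j=0}^K A(i,j)\,\beta(x-i)\,\beta(y-j),\qquad \mathcal B=[1,K-1]^2 .$$
The gradient of $H$ is Lipschitz, with a constant of polynomial bit length.

**Lemma 2.4.** *Finding a $1$-stationary point of $H$ on $\mathcal B$ is CLS-hard.*

*Proof.* Set $A(i,j)=\lfloor K^2(G(i/K,j/K)-G(0,0)+2L)\rfloor$. On $\mathcal B$, summation by parts gives
$$\partial_xH=\sum_{i=0}^{K-1}\sum_{j=0}^K\big(A(i+1,j)-A(i,j)\big)\,\Delta(x-i-\tfrac12)\,\beta(y-j).$$
This is a convex combination of differences taken within distance $2$ of $(x,y)$ in each coordinate. Let $\zeta=(x-1,y-1)/(K-2)$. By the mean value theorem, each of these differences is within $c(L+1)$ of $K\,\partial_xG(\zeta)$, for an absolute constant $c$. The same holds in the second coordinate.

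The map $(x,y)\mapsto\zeta$ sends each side of $\mathcal B$ to the corresponding side of $[0,1]^2$. It therefore suffices to take $K\ge(1+c(L+1))/\varepsilon$. □

### 2.2 Results of Schnyder [19, 20]

**Theorem 2.5 ([19, 20]).** *Given a planar graph, one can compute in polynomial time three linear orders of its nodes with the following properties.*

- *For any distinct nodes $u,w$, some order puts $w$ above $u$.*
- *For any edge $uv$ and any other node $w$, some order puts $w$ above both $u$ and $v$.*

### 2.3 Networks and Springs

A *network* is a directed multigraph in which each edge $e=uv$ has an *energy* $V_e$. This is a convex piecewise-linear function on a nonempty closed interval, equal to $+\infty$ outside that interval. Node potentials $\psi$ give the edge a *tension* $t_e=\psi_u-\psi_v$, and give the network energy $\sum_eV_e(t_e)$. A subgradient $f_e\in\partial V_e(t_e)$ is a *force* on $e$.

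Fix the potentials of some nodes, called *terminals*. Minimizing the energy over the other potentials is a linear program. By duality, $\psi$ is a minimizer if and only if there are forces that *balance*, that is, satisfy flow conservation, at every nonterminal. The resulting net forces at the terminals are exactly the subgradients of the minimum energy.

With two terminals, the minimum energy is a function $V(t)$ of their potential difference, and the network can be used as a single edge.

**Definition 2.6.** A *spring* is a two-terminal network built from single edges by the following operations.

- *Parallel composition*, with energy $V_1(t)+V_2(t)$.
- *Series composition*, with energy $\min_s\,(V_1(s)+V_2(t-s))$.
- *Folding.* Given a spring with terminals $u',v'$ and energy $V$, add new terminals $u,v$. Add four edges with energies in $\{0,\infty\}$ that impose $\psi_{u'}\ge\psi_u,\psi_v$ and $\psi_{v'}\le\psi_u,\psi_v$. The new energy is $\min_{s\ge|t|}V(s)$.

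At every stage we require that the energy is somewhere finite and nowhere $-\infty$.

Every spring stays planar when an edge is added between its terminals. Indeed, substituting a graph with this property for an edge of a planar graph preserves planarity. With the extra edge included, the three operations are such substitutions into a triple edge, a triangle and $K_4$.

## 3 REDUCTION

**Theorem 3.1.** *Computing an exact CE of linear chores with arbitrary positive rational budgets is CLS-complete, even when the input includes positive vectors $a_i,b_j\in\mathbb Q^3$ with $d_{ij}=\langle a_i,b_j\rangle$.*

Membership in CLS holds for all positive disutility matrices [15, Theorem 1]. For hardness, fix an instance $H$ of Lemma 2.4. Sections 3.1–3.4 encode $H$ in a planar network, and Sections 3.5–3.6 turn the network into a market.

### 3.1 Building Springs

A *law* is a continuous nondecreasing function $\varphi$. A spring with energy $V$ *follows $\varphi$ on an interval $J$ with error $\eta$* if
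$$\emptyset\ne\partial V(t)\subseteq[\varphi(t)-\eta,\ \varphi(t)+\eta]\qquad\text{for all }t\in J .$$
The law is *constructible on $J$* if such a spring can be computed in time polynomial in the bit lengths of $J$, of $\eta$, and of the description of $\varphi$. It is *constructible* if this holds for all bounded intervals $J$.

**Lemma 3.2.** *The following operations preserve constructibility.*

1. *Adding laws, and replacing $\varphi(t)$ by $a\varphi((t-c)/b)+e$ with $ab>0$.*
2. *Extending a law past an endpoint $c$ of its interval, either by the constant $\varphi(c)$ or by the point reflection $\varphi(t)=2\varphi(c)-\varphi(2c-t)$. Here $c$ and $\varphi(c)$ are given rationals. The error does not increase.*
3. *Inverting a law on $\mathbb R$ whose difference quotients are at least a given $\gamma>0$.*

*Each operation uses the given springs once and adds at most a constant number of edges.*

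*Proof.* (1) Parallel composition adds laws. Rescaling all edge energies rescales the law, and exchanging the terminals gives $-\varphi(-t)$. A parallel edge with linear energy adds a constant force. A series edge that is finite at a single point shifts the tension.

(2) By (1), we may assume that the interval is $[0,l]$, that $c=0$, and that $\varphi(0)=0$. Add a parallel edge that forbids $t>l+1$, and let $V$ be the resulting energy. Series composition with an edge that forbids positive tension gives the energy
$$V^\uparrow(t)=\min_{s\ge t}V(s).$$
On $[0,l]$, the one-sided derivatives of $V^\uparrow$ are the positive parts of those of $V$. Since $\varphi\ge0$ there, they remain within $\eta$ of $\varphi$. For $t\le0$ they lie in $[0,\eta]$, because $V^\uparrow$ is convex and nondecreasing. This gives the constant extension. Folding $V$ gives $V^\uparrow(|t|)$, which follows the reflected law with error $\eta$.

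(3) Replace each edge energy by its convex conjugate, exchange series and parallel compositions, and keep the folds. By induction, the new energy is the conjugate $V^*$ of the old one. For series and parallel composition this is the usual duality of polyhedral functions. For a fold, it follows from
$$\sup_t\Big(ft-\min_{s\ge|t|}V(s)\Big)=\sup_{s\ge0}\big(|f|s-V(s)\big)=\min_{f'\ge|f|}V^*(f').$$
We have $t\in\partial V^*(f)$ if and only if $f\in\partial V(t)$. So if $V$ follows $\varphi$ on $[l,r]$ with error $\eta$, then $V^*$ follows $\varphi^{-1}$ on $(\varphi(l)+\eta,\varphi(r)-\eta)$ with error $\eta/\gamma$. □

We will need the smooth staircase
$$S(t)=\int_0^t\sum_{k\in\mathbb Z}\Delta(s-6k)\,ds .$$
It equals $k+\frac12$ on $[6k+1,6k+5]$, its derivative is $1$-Lipschitz, and
$$\sum_{l=0}^5S(t-l)=t+\text{const}. \tag{1}$$

**Lemma 3.3.** *Every explicitly given piecewise-linear law is constructible, and so is $S$.*

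*Proof.* An edge of energy zero follows the identity on $[0,\eta]$ with error $\eta$. Each point reflection doubles the interval without increasing the error, so the identity is constructible. Constant extension at both ends gives $\min(t^+,1)$. On a bounded interval, every piecewise-linear law is a sum of affine copies of this one.

Next let $\rho(t)=\int_0^t(\lfloor s\rfloor\bmod2)\,ds$. It is piecewise linear on $[\frac12,\frac32]$, and its graph is point-symmetric at each point of $\frac12+\mathbb Z$. Repeated reflection shows that it is constructible. Integrating the binary expansion of $t$ gives
$$\frac{t^2}2=\sum_{k\ge1}4^{-k}\rho(2^kt)\qquad(0\le t\le1),$$
and the terms after the $k$th sum to at most $2^{-k}$. Hence $t^2/2$ is constructible on $[0,1]$.

On $[-3,0]$ we have $S(t)=\frac12((t+1)^+)^2-\frac12$, which is constructible by constant extension. The graph of $S$ is point-symmetric at each multiple of $3$, so repeated reflection finishes the proof. □

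A *ramp* is a function of the form
$$h(t)=c+c't+\sum_qc_qS(t-q),$$
where the sum is finite, $c'>0$, and all $c_q\ge0$. Ramps are constructible and have Lipschitz derivatives.

**Lemma 3.4.** *Let $h$ and $\tilde h$ be ramps.*

1. *For all sufficiently small $\sigma>0$, the function $\tilde h-\sigma h$ is a ramp.*
2. *Given a bounded interval $J$ and $\tau>0$, one can find $C>0$ and a constructible law that is within $\tau$ of $Ct+h(t)h'(t)$ on $J$.*

*Proof.* By (1), the function $-S(t-q)$ equals $-t$ plus five translates of $S$ plus a constant. This proves the first part.

For the second part, let $t_\sigma$ solve $t_\sigma+\sigma h(t_\sigma)=t$. The law $t\mapsto t_\sigma$ is constructible by Lemma 3.2(3). On $J$ we have $t_\sigma=t-\sigma h(t)+O(\sigma^2)$. Substituting this into $t_\sigma=t-\sigma h(t_\sigma)$ gives
$$t_\sigma=t-\sigma h(t)+\sigma^2h(t)h'(t)+O(\sigma^3).$$
Thus the constructible law $(t_\sigma+\sigma h(t))/\sigma^2$ equals $t/\sigma^2+h(t)h'(t)+O(\sigma)$. Take $\sigma$ sufficiently small. □

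### 3.2 Evaluating a Circuit with a Spring

Let $\omega$ be the odd function that equals $t/2$ on $[0,\frac14]$, equals $\frac14-t/2$ on $[\frac14,\frac12]$, and vanishes for $t\ge\frac12$. The next lemma records the outputs of a circuit by the presence or absence of copies of $\omega$.

**Lemma 3.5.** *Given a Boolean circuit $\mathcal C:\{0,\dots,2^b-1\}\to\{0,1\}$, one can compute in polynomial time an integer $D>0$ and a description of a function*
$$\pi(t)=\sum_{j\in\mathbb Z}\pi_j\,\omega(t-j),\qquad\pi_j\in\{0,1\},$$
*such that $\pi_{Dj}=\mathcal C(j)$ for $0\le j<2^b$, and both $t+\pi(t)$ and $t-\pi(t)$ are constructible.*

*Proof.* A *program* is a sequence of maps of $\mathbb Z$. Each map is either an integer translation or a *fold at $c$*, namely $j\mapsto\min(j,2c-j)$ with $2c\in\mathbb Z$. Given a program, set $\pi_j=1$ exactly when it sends $j$ to $0$.

The laws $t\pm\pi(t)$ are constructible, by induction on the program. For the empty program they are the piecewise-linear laws $t\pm\omega(t)$. Prepending a translation translates their graphs. Prepending a fold at $c$ keeps $\pi$ on $t\le c$ and replaces it by $-\pi(2c-t)$ on $t\ge c$, because $\omega$ is odd. Since $\pi(c)=0$, this is a point reflection of $t\pm\pi(t)$. Each instruction therefore costs constantly many edges and adds no error.

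It remains to give a program of polynomial size that sends $Dj$ to $0$ if and only if $\mathcal C(j)=1$. We use place values $D_i=16^{\nu+2-i}$ for $0\le i\le\nu+1$, and set $D=D_0$. Here $\nu$ is the size of a circuit defined below, which does not depend on the place values.

*Step 1: spreading the input bits.* Before round $i=1,\dots,b$, the current value has the form
$$Dj'+\sum_{l<i}r_lD_l,\qquad0\le j'<2^{b+1-i},\quad r_l\in\{0,1\}.$$
Fold at the point $c$ given by $2c=(2^{b+1-i}-1)D+D_1+\dots+D_i$. Note that $D_1+\dots+D_i<D/15$. If $j'<2^{b-i}$, the value is below $c$ and is unchanged, so $r_i=0$. Otherwise it is above $c$, and the fold replaces $j'$ by $2^{b+1-i}-1-j'$, complements $r_1,\dots,r_{i-1}$, and sets $r_i=1$.

After round $b$ the value is $\sum_{l\le b}r_lD_l$. The digit $r_i$ produced in round $i$ tells whether that round reflected the value. So the rounds can be undone in reverse order, and a polynomial-size circuit recovers $j$ from $r_1,\dots,r_b$.

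*Step 2: evaluating the gates.* Take a polynomial-size circuit with nodes $1,\dots,\nu$ in topological order, as follows. Node $l\le b$ is an input with value $1-r_l$. Every other node is a NOR gate with two incoming wires. Node $\nu$ has value $\mathcal C(j)$. Add a node $\nu+1$ with two wires from $\nu$.

Translate by $2(D_{b+1}+\dots+D_{\nu+1})$, and process nodes $1,\dots,\nu$ in order. We maintain the following invariant. Before node $i$ is processed, the value is $\sum_{l\ge i}r_lD_l$, and for $l>b$ the digit $r_l$ is $2$ minus the number of wires into $l$ from processed nodes of value $0$. In particular, node $i$ has value $0$ if and only if $r_i\ge1$.

Let $z_i$ be the sum of $D_l$ over the wires $i\to l$. Two conditional subtractions maintain the invariant:

- if $r_i=2$, subtract $D_i$;
- then, if $r_i=1$, subtract $D_i+z_i$.

Each subtracts $D_i+z$, where $0\le z<D_i/4$, exactly when the leading digit has its largest possible value $d$. The lower digits contribute less than $D_i/4$, both before and after. To implement this, put
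$$c'=(d-1)D_i+D_i/4,\qquad c=c'+(D_i+z)/2<dD_i ,$$
and fold first at $c$ and then at $c'$. A value with a smaller leading digit is below $c'$ and stays fixed. A value $t$ with leading digit $d$ exceeds $c$ and goes to $2c-t$. This exceeds $c'$, since $t-D_i-z<c'$. The second fold then sends it to $t-D_i-z$.

The final value is $2\mathcal C(j)D_{\nu+1}$. Translate by $-2D_{\nu+1}$. □

The lemma does not control the other coefficients $\pi_j$. Their contributions will cancel exactly in the next step.

### 3.3 Separating the Two Variables

**Lemma 3.6.** *One can compute in polynomial time a number $C_0>0$ and, for $r=1,\dots,R$, weights $w_r>0$, ramps $h_r,k_r$, and descriptions of differentiable functions $g_r$, with the following properties. Each $g_r'$ is constructible, vanishes at $0$, and has all difference quotients in $[w_r/2,3w_r/2]$. On $\mathcal B$,*
$$\sum_{r}g_r\big(h_r(x)+k_r(y)\big)=-H(x,y)+C_0\,xy+\sum_r\frac{w_r}2\big(h_r(x)^2+k_r(y)^2\big). \tag{2}$$

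*Proof.* For $q\in\{0,\dots,5\}$ define
$$\chi_q(t)=S(t-q+\tfrac12)-S(t-q-\tfrac12)=\sum_{i\in\mathbb Z}\beta(t-q-6i),\qquad I_q(t)=S(t-q+3)-\tfrac12 .$$
Then $I_q(t)=i$ whenever $\beta(t-q-6i)>0$.

Fix residues $q,q'$ and a bit position $\ell$. Let $\mathcal C((K+1)i+i')$ be bit $\ell$ of $A(q+6i,q'+6i')$ when these indices are in range, and let $\mathcal C$ be zero on other inputs. On $\mathcal B$, the function $H$ is the sum over all $(q,q',\ell)$ of
$$2^\ell\,\mathcal C\big((K+1)I_q(x)+I_{q'}(y)\big)\,\chi_q(x)\chi_{q'}(y), \tag{3}$$
where the term is read as zero if $\chi_q(x)\chi_{q'}(y)=0$.

Apply Lemma 3.5 to $\mathcal C$, and let $\Pi$ be an antiderivative of $\pi$. With $\mu=1/(24K)$ and $\alpha,\alpha'\in\{0,1\}$, set
$$h^\alpha(x)=D(K+1)I_q(x)+2\mu x+\alpha\mu\chi_q(x),\qquad k^{\alpha'}(y)=DI_{q'}(y)+2\mu y+\alpha'\mu\chi_{q'}(y).$$
These are ramps by (1). Let $w=2^{\ell+1}/\mu^2$. We claim that on $\mathcal B$ the term (3) equals
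$$w\sum_{\alpha,\alpha'}(-1)^{\alpha+\alpha'}\,\Pi\big(h^\alpha(x)+k^{\alpha'}(y)\big). \tag{4}$$

If $\chi_q(x)=0$ or $\chi_{q'}(y)=0$, the four terms cancel in pairs. Otherwise $j=(K+1)I_q(x)+I_{q'}(y)$ is a valid input of $\mathcal C$. All four arguments lie in $[Dj,Dj+\frac14]$, since $4\mu K+2\mu\le\frac14$. On this interval $\Pi$ is quadratic with second derivative $\mathcal C(j)/2$. The sum in (4) is therefore $\frac12\mathcal C(j)\mu^2\chi_q(x)\chi_{q'}(y)$, which proves the claim.

For each $(q,q',\ell,\alpha,\alpha')$, include one term with weight $w$, ramps $(h,k)=(h^\alpha,k^{\alpha'})$, and
$$g(s)=w\big(s^2/2-(-1)^{\alpha+\alpha'}\Pi(s)\big).$$
By the claim, the $\Pi$-parts of all these terms sum to $-H$.

For each such term, use Lemma 3.4(1) to choose $C$ so that $\bar h(t)=Ct-h(t)$ and $\bar k(t)=Ct-k(t)$ are ramps. Include three more terms with weight $w$ and $g(s)=ws^2/2$, using the pairs $(\bar h,k)$, $(h,\bar k)$ and $(\bar h,\bar k)$. The cross terms of the four squares sum to
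$$w\,(h+\bar h)(x)\,(k+\bar k)(y)=wC^2xy .$$
This gives (2). The stated properties of $g_r'$ follow from Lemma 3.5 and the definition of $\omega$. □

### 3.4 Assembling a Planar Network

Our network has three terminals $o,X,Y$. Let $E(x,y)$ be its minimum energy subject to $\psi_X-\psi_o=x$ and $\psi_Y-\psi_o=y$. Define
$$Q(x,y)=\tfrac13(x^2-xy+y^2).$$
In Section 3.6, market equilibria will be approximately stationary for $E-Q$. We therefore want $E-Q$ to behave like a small multiple of $H$.

**Lemma 3.7.** *One can compute in polynomial time a number $\delta>0$ and a network that stays planar when edges $Xo$ and $Yo$ are added, such that $E$ is finite on $\mathcal B$ and*
$$\|z-\nabla Q(\xi)-\delta\nabla H(\xi)\|_\infty\le\delta/2\qquad\text{for all }\xi\in\mathcal B,\ z\in\partial E(\xi). \tag{5}$$

*Proof.* *Step 1: preparing the laws.* Take the terms of Lemma 3.6 and rescale them:
$$\hat h_r=\sigma_rh_r,\qquad\hat k_r=\sigma_rk_r,\qquad\hat g_r(s)=g_r(s/\sigma_r).$$
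This leaves the left side of (2) unchanged. Put $\hat h_0=\hat k_0=0$. By Lemma 3.4(1), we can choose $\sigma_R,\sigma_{R-1},\dots,\sigma_1>0$, in this order, so that
$$t/6-\hat h_R,\qquad t/6-\hat k_R,\qquad\hat h_r-\hat h_{r-1},\qquad\hat k_r-\hat k_{r-1}$$
are all ramps. Each ratio $\sigma_{r-1}/\sigma_r$ depends only on the unscaled ramps, so all $\sigma_r$ have polynomial bit length.

By Lemma 3.4(2), there are $C_1>0$ and constructible laws $U,\tilde U$ such that on $[0,K]$
$$\Big|U(t)-C_1t-\sum_rw_rh_r(t)h_r'(t)\Big|\le\tfrac14,\qquad\Big|\tilde U(t)-C_1t-\sum_rw_rk_r(t)k_r'(t)\Big|\le\tfrac14 . \tag{6}$$
We can use the same $C_1$ in both by adding a linear law to one of them. Only now do we choose $\delta$, sufficiently small.

*Step 2: the network.* Take a path $o_1,\dots,o_R,o_{R+1}=o$. Join $X$ and $Y$ to each other and to every node of the path. This graph is planar. Replace each edge by a spring that follows the law below on $[-K,K]$ with error $\delta^2$. Here $1\le r\le R$.

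| Edge | Law |
|---|---|
| $Xo_r$ | $\hat h_r(t)-\hat h_{r-1}(t)$ |
| $Yo_r$ | $\hat k_r(t)-\hat k_{r-1}(t)$ |
| $o_ro_{r+1}$ | $(\hat g_r')^{-1}(t/\delta)$ |
| $XY$ | $(\frac13-\delta C_0)t$ |
| $Xo$ | $(\frac13+\delta C_0-\delta C_1)t-\hat h_R(t)+\delta U(t)$ |
| $Yo$ | $(\frac13+\delta C_0-\delta C_1)t-\hat k_R(t)+\delta\tilde U(t)$ |

These laws are constructible once $\delta C_0,\delta C_1\le\frac16$. The planarity claim follows from Section 2.3.

*Step 3: the path barely moves.* Fix $(x,y)\in\mathcal B$ and $\psi_o=0$. Let $v_r$ be the potential of $o_r$, so that $v_{R+1}=0$, and let $\Phi(v)$ be the total energy of the springs. The laws along the path vanish at $0$ and have slope at least $1/(\kappa\delta)$, where $\kappa$ bounds the slopes of all $\hat g_r'$. Hence, for $\|v\|_\infty\le1$,
$$\Phi(v)-\Phi(0)\ge\frac1{2\kappa\delta}\sum_r(v_r-v_{r+1})^2-O(\|v\|_\infty)\ge\frac{\|v\|_\infty^2}{2\kappa\delta R}-O(\|v\|_\infty).$$
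The right side is positive on the boundary of a cube of radius $O(\delta)$. Since $\Phi$ is convex, it has a minimizer, and every minimizer satisfies $\|v\|_\infty=O(\delta)$. In particular, $E(x,y)$ is finite.

*Step 4: the forces.* Let $z\in\partial E(x,y)$, and take balanced forces that realize $z$ at a minimizer $v$. By balance, the force on $o_ro_{r+1}$ is the sum of the forces on $Xo_l$ and $Yo_l$ over $l\le r$. This sum telescopes to $\hat h_r(x)+\hat k_r(y)+O(\delta)$. The law on $o_ro_{r+1}$ then gives
$$v_r-v_{r+1}=\delta\,\hat g_r'\big(\hat h_r(x)+\hat k_r(y)\big)+O(\delta^2).$$

Ramps have Lipschitz derivatives. By Taylor expansion and summation by parts, the total force on $Xo_1,\dots,Xo_R$ is
$$\sum_r(\hat h_r-\hat h_{r-1})(x-v_r)+O(\delta^2)=\hat h_R(x)-\sum_r\hat h_r'(x)\,(v_r-v_{r+1})+O(\delta^2).$$
The last sum is, up to $O(\delta^2)$, exactly $\delta$ times the $x$-derivative of the left side of (2). Both sides of (2) are continuously differentiable, so their derivatives agree on all of $\mathcal B$. The total force is therefore
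$$\hat h_R(x)+\delta\,\partial_xH-\delta C_0y-\delta\sum_rw_rh_r(x)h_r'(x)+O(\delta^2).$$
Adding the forces on $XY$ and $Xo$ gives
$$z_1=\frac{2x-y}3+\delta\,\partial_xH+\delta\Big(U(x)-C_1x-\sum_rw_rh_r(x)h_r'(x)\Big)+O(\delta^2).$$
The first term is $\partial_xQ$. By (6), the last two terms total at most $\delta/2$ in absolute value when $\delta$ is small. The second coordinate is symmetric. □

### 3.5 Finding Three Attributes

The next lemma lets an agent single out one node, or one edge with a prescribed indifference point.

**Lemma 3.8.** *Given a planar graph with $m$ nodes and an integer $\Lambda\ge1$, let $\Gamma=(4\Lambda+20)^m$. One can compute vectors $b_v\in[1,\Gamma]^3$ with the following property. Let $P$ be a single node, or the two ends $u,v$ of an edge together with a rational $c\in[-\Lambda,\Lambda]$. Then one can compute a positive vector $a$, with coordinates summing to $1$, such that*

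- *$\langle a,b_w\rangle\ge\langle a,b_{w'}\rangle+\Lambda+1$ for all $w\notin P$ and $w'\in P$;*
- *in the case of an edge, $\langle a,b_u\rangle-\langle a,b_v\rangle=c$.*

*All computations take polynomial time.*

*Proof.* Let $T=4\Lambda+20$. Set $b_{vk}=T^{r_k(v)}$, where $r_k(v)\in\{1,\dots,m\}$ is the position of $v$ in the $k$th order of Theorem 2.5. Let $\bar b_k=\max_{v\in P}b_{vk}$.

For a single node, put $a_k=1/\bar b_k$.

For an edge, let $e_k=(b_{uk}-b_{vk}-c)/\bar b_k$. Then $|e_k|\in[\frac34,\frac54]$, and $e_k$ has the sign of $b_{uk}-b_{vk}$. Both signs occur, by Theorem 2.5. Let $n_k\in\{1,2\}$ be the number of coordinates with the same sign as $e_k$, and put $a_k=1/(n_k|e_k|\bar b_k)$. Then
$$\sum_ka_k(b_{uk}-b_{vk}-c)=\sum_k\frac{\operatorname{sign}e_k}{n_k}=0 .$$

In both cases $a_k\bar b_k\in[\frac25,\frac43]$. Hence $\langle a,b_{w'}\rangle\le4$ for $w'\in P$. Every $w\notin P$ is above all of $P$ in some order, so $\langle a,b_w\rangle\ge2T/5\ge\Lambda+5$.

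Finally, divide $a$ by $\sum_ka_k$, which is at most $4/T<1$. This only increases the gap, and gives the required equality. □

### 3.6 Reading a Solution from the Prices

*Proof of Theorem 3.1.* Take the network of Lemma 3.7.

*Step 1: making all energies finite.* By the standard bounds on basic solutions of linear programs, we can compute an integer $\Lambda\ge K$ of polynomial bit length with these properties.

- It bounds in absolute value all finite slopes, breakpoints and domain endpoints of the edge energies.
- For every $\xi\in\mathcal B$, there is a minimizer whose potentials differ by at most $\Lambda$, and it has balanced forces of absolute value at most $\Lambda$.

Add edges $Xo$ and $Yo$. Apply Lemma 3.8 to the resulting planar graph, obtaining $\Gamma$ and the vectors $b_v$. Let $Z$ be $\Lambda$ times the number of edges, and let $W=Z+\Gamma+1$.

Extend each old edge energy past its domain, with slope $-W$ on the left and $W$ on the right. Give each of the two new edges the energy $W\cdot\operatorname{dist}(t,[1,K-1])$. Let $\mathcal E(\psi)$ be the new total energy.

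For any potentials $\psi$, write $\xi=(\psi_X-\psi_o,\psi_Y-\psi_o)$, and let $\bar\xi$ be the nearest point of $\mathcal B$. The bounded balanced forces at $\bar\xi$ are still subgradients of the extended energies. Sum their subgradient inequalities. The nonterminal potentials cancel, and the net forces at $X$ and $Y$ are at most $Z$ in absolute value. Adding the two new edges gives
$$\mathcal E(\psi)\ge E(\bar\xi)+(W-Z)\,\|\xi-\bar\xi\|_1 . \tag{7}$$

*Step 2: the market.* The chores are the nodes. Each agent $i$ will have a set $P_i$ and a vector $a_i$ from Lemma 3.8. We write
$$c_{iv}=\langle a_i,b_v\rangle\in[0,\Gamma],\qquad\phi_i(\psi)=\max_{v\in P_i}\,(\psi_v-c_{iv}).$$

Each edge energy is now an affine function plus a sum of terms $B(\psi_u-\psi_v-c)^+$, with $B>0$ and $|c|\le\Lambda$. For each such term create an *edge agent* $i$ with budget $B$, with $P_i=\{u,v\}$, and with $c_{iu}-c_{iv}=c$. The term equals $B(\phi_i(\psi)-\psi_v)$ up to a constant. Collecting the linear terms, we obtain numbers $s_v$ with
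$$\mathcal E(\psi)=\sum_iB_i\phi_i(\psi)-\sum_vs_v\psi_v+\text{const},\qquad\sum_vs_v=\sum_iB_i . \tag{8}$$
The second identity holds because $\mathcal E$ does not change when all potentials shift together.

For each node $v$, also create a *home agent* with $P_i=\{v\}$, and add her budget to $s_v$. This preserves (8). Fix a positive number $s$ larger than all the original $s_v$. Choose the home budgets so that $s_v=s$ at every nonterminal and $s_v=M$ at the three terminals. Here $M>s$ is a sufficiently large perfect square, and is our last parameter.

The disutilities are
$$d_{iv}=s_v(M+c_{iv})=\big\langle a_i,\ s_v\,(b_v+M\mathbf 1)\big\rangle ,$$
where we used $\sum_ka_{ik}=1$. This is the required positive factorization in dimension three.

*Step 3: equilibrium prices.* Take any CE, and define $\psi$ by $p_v=s_v(1+\psi_v/M)$. Total payments equal total budgets, so (8) gives
$$\sum_vs_v\psi_v=0 . \tag{9}$$
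If agent $i$ does part of chore $v$, then for every chore $u$,
$$(M+\psi_v)(M+c_{iu})\ge(M+\psi_u)(M+c_{iv}). \tag{10}$$

Every chore is done by some agent, so any two of the numbers $M+\psi_v$ have ratio at most $1+\Gamma/M$. By (9), one of them is at most $M$ and one is at least $M$. Hence $|\psi_v|\le\Gamma$ for all $v$.

Equation (9) now gives $\psi_o+\psi_X+\psi_Y=O(1/M)$, and therefore
$$(\psi_X,\psi_Y)=\nabla Q(\xi)+O(1/M). \tag{11}$$
Expanding (10) shows that whenever $i$ does part of $v$,
$$\phi_i(\psi)\le\psi_v-c_{iv}+2\Gamma^2/M . \tag{12}$$
We take $M\ge2\Gamma^2$.

*Step 4: comparing with other potentials.* Fix $\xi'\in\mathcal B$. Let $\psi'$ be a minimizer for $\xi'$ as in Step 1, shifted so that $\psi'_o=\psi_o$. Then $\mathcal E(\psi')=E(\xi')$.

Suppose that $i$ does part of $v$. If $v\in P_i$, then $\phi_i(\psi')\ge\psi'_v-c_{iv}$. If $v\notin P_i$, then Lemma 3.8 gives the stronger bound $\phi_i(\psi')\ge\psi'_v-c_{iv}+1$, since the entries of $\psi'$ differ by at most $\Lambda$. With (12), in both cases
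$$\phi_i(\psi')-\phi_i(\psi)\ge\psi'_v-\psi_v-2\Gamma^2/M .$$
For a home agent this holds without the error term. If $v\in P_i$, it is then an identity, and otherwise the extra $1$ absorbs the error.

Multiply by the payment $p_vx_{iv}$ and sum over all $i$ and $v$. The budgets of the edge agents do not depend on $M$, so the total error is $O(1/M)$. Using (8),
$$E(\xi')-\mathcal E(\psi)\ge\sum_v(p_v-s_v)(\psi'_v-\psi_v)-O(1/M).$$
We have $p_v-s_v=\psi_v$ at the terminals and $p_v-s_v=O(1/M)$ elsewhere. The right side is thus at least $(\psi_X,\psi_Y)\cdot(\xi'-\xi)-O(1/M)$. Now apply (7), together with $W-Z=\Gamma+1$ and $|\psi_X|,|\psi_Y|\le\Gamma$:
$$E(\xi')-E(\bar\xi)\ge(\psi_X,\psi_Y)\cdot(\xi'-\bar\xi)+\|\xi-\bar\xi\|_1-O(1/M).$$
Taking $\xi'=\bar\xi$ shows that $\|\xi-\bar\xi\|_1=O(1/M)$. With (11), we conclude that
$$E(\xi')-E(\bar\xi)\ge\nabla Q(\bar\xi)\cdot(\xi'-\bar\xi)-O(1/M)\qquad\text{for all }\xi'\in\mathcal B . \tag{13}$$

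*Step 5: decoding.* Let $\tau=M^{-1/2}$. Let $e$ be a coordinate vector or its negative, and suppose that $\xi'=\bar\xi+\tau e$ lies in $\mathcal B$. Take $z\in\partial E(\xi')$. By convexity, (5), and the Lipschitz continuity of $\nabla Q$ and $\nabla H$,
$$\frac{E(\xi')-E(\bar\xi)}\tau\le z\cdot e\le\nabla Q(\bar\xi)\cdot e+\delta\,\nabla H(\bar\xi)\cdot e+\frac\delta2+O(\tau).$$
Since $\delta$ was fixed before $M$, comparison with (13) gives
$$\nabla H(\bar\xi)\cdot e\ge-\tfrac12-O(\tau).$$

Move each coordinate of $\bar\xi$ that is within $\tau$ of $1$ or $K-1$ to that endpoint. This changes $\nabla H$ by $O(\tau)$. Every coordinate direction $e$ that is feasible at the new point satisfies $\bar\xi+\tau e\in\mathcal B$. For sufficiently large $M$, the new point is therefore $1$-stationary for $H$.

The market and this point are computed in polynomial time. By Lemma 2.4, computing a CE is CLS-hard. □

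**Corollary 3.9.** *Fix $r$, and consider chores markets with arbitrary positive budgets and a positive disutility matrix of rank at most $r$. An exact CE can be computed in polynomial time if $r\le2$, and the problem is CLS-complete if $r\ge3$.*

*Proof.* The first part is the algorithm of Kroer, Mehta and Nan [15], which uses $O(nm(n+m))$ arithmetic operations. The second part follows from Theorem 3.1. □

## 4 DISCUSSION

Unless every problem in CLS can be solved in polynomial time, the number of agents or items in the result of [13] cannot be replaced by the rank of the utility matrix when budgets are arbitrary. The hard instances look simple in a second way as well. Any two agents' disutilities for a chore differ by a factor of at most $1+\Gamma/M$, which can be made exponentially close to $1$.

Two questions remain. First, our budgets vary over an exponential range, and the proof uses this to make all but three chores negligible in (9). We do not know whether rank three is hard with equal budgets. Second, the rank-two algorithm of [15] concerns instances with only chores. Settling negative instances of rank two that also contain goods would locate the threshold for all mixed manna.
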